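# Necessary and Sufficient Conditions for Exactness of the Inner-Approximation Method for Mixed Integer Concave Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the feasible regions on which the inner-approximation (IA) algorithm of Sinha, Das, Anand and Jayaswal is exact. With concavity in the objective, the algorithm terminates for all objectives and tolerances if and only if a lifting condition holds on the faces of the initial polytope. Mixed integer linear constraints always satisfy the condition. A smooth convex region that touches its bounding box never does, and the algorithm can then stay away from the optimum forever. Checking the condition is coNP-hard. With concavity in the constraints, the necessary and sufficient condition is more restrictive, and it fails even for a box. When the region lies strictly inside the initial polytope, we show that the worst-case number of iterations for a concave constraint in $n$ variables is $\Theta(\epsilon^{-(n+1)/2})$. The upper bound needs no smoothness and holds for every rule of choosing the sample points.

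## 1. Introduction

Concave functions model economies of scale in production, transportation and location problems. Many exact methods for these problems solve a relaxation and then refine it at its own optimal solution. The rule is attractive because it spends effort only where the bound is weak, but its convergence is delicate.

The rule goes back to Tuy (1964), and Zwart (1973) showed that the original method can cycle. Falk and Soland (1969) used it for separable problems. In simplicial branch-and-bound it is called $\omega$-subdivision, and its convergence over polytopes remained open until Locatelli and Raber (2000); see also Kuno and Buckland (2012). Raber (1999) showed that it can fail under nonconvex constraints. In convex mixed integer programming, outer approximation relies on a constraint qualification (Fletcher and Leyffer 1994), which Tamm and Kronqvist (2026) have recently weakened. These studies provide sufficient conditions and counterexamples. Regarding iteration counts, Göß et al. (2024) obtain the order $\epsilon^{-n}$ for general Lipschitz constraints. Pirani (2026) obtains $O(\epsilon^{-n/2})$ when the convex part of a difference-of-convex objective is approximated by cutting planes.

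Sinha et al. (2022) proposed the inner-approximation (IA) algorithm, which uses the rule without any branching. It replaces the concave function by the concave envelope of its sampled values, solves the resulting problem, and samples the solution. They state that the algorithm converges for general convex constraints, and they also apply it to concave constraints. Their analysis uses the claim that the envelope inherits the Lipschitz constant of the function (their Theorem 2). This is true in one variable. In two or more variables the envelope can become arbitrarily steep near the boundary of the initial polytope.

In this paper, we ask for which feasible regions the IA algorithm is exact, and we obtain three results.

1. With concavity in the objective, it is exact if and only if inequalities that support the region within a face of the initial polytope can be lifted out of that face (Theorem 3).
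2. With concavity in the constraints, it is exact if and only if no convex piece of the region meets a face at an unsampled point without being contained in that face (Theorem 6).
3. For a concave constraint and a region strictly inside the initial polytope, the worst-case number of iterations is $\Theta(\epsilon^{-(n+1)/2})$ (Theorems 7 and 8).

The first result proves convergence for both application classes of Sinha et al., including their square-root costs, which are not Lipschitz continuous. It also shows that tightening the variable bounds can destroy convergence. To our knowledge, neither the two characterizations nor the exponent $(n+1)/2$ has been established before.

Section 2 describes the algorithm and proves two auxiliary results. Sections 3 and 4 treat concavity in the objective and in the constraints, respectively, and Section 5 concludes. The appendices give two examples in two variables.

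## 2. Algorithm Description

The problem under study is

$$v^*=\min\{f(x)+\phi(x): x\in X\}. \tag{1}$$

The nonempty region $X\subset\mathbb R^n$ is defined by convex constraints, bounds and integrality restrictions. It is therefore a union of finitely many disjoint compact convex sets, one for each feasible value of the integer variables. We call these sets the *slices* of $X$.

The function $\phi$ is concave and continuous on a polytope $D\supseteq X$, with extreme values $\phi^{\min}$ and $\phi^{\max}$. The function $f$ is convex and Lipschitz continuous on $D$, so we may regard it as a finite convex function on $\mathbb R^n$. Norms and distances are Euclidean.

For a finite sample $S$, the inner-approximation of $\phi$ is

$$\hat\phi(x|S)=\max\Big\{\sum_{z\in S}\mu_z\phi(z):\ \sum_{z\in S}\mu_z=1,\ \sum_{z\in S}\mu_z z=x,\ \mu\ge0\Big\}. \tag{2}$$

At iteration $c$ the sample is $S_c$. We write $\hat\phi_c=\hat\phi(\cdot|S_c)$, and $e_c=\phi-\hat\phi_c$ for the error.

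**Algorithm 1** (IA algorithm of Sinha et al. 2022). Given $S_1$ and $\epsilon>0$, repeat for $c=1,2,\dots$:

1. Find a minimizer $x^c$ of $f+\hat\phi_c$ over $X$.
2. Set $LB_c=f(x^c)+\hat\phi_c(x^c)$ and $UB_c=f(x^c)+\phi(x^c)$.
3. Stop if $UB_c-LB_c=e_c(x^c)\le\epsilon$. Otherwise set $S_{c+1}=S_c\cup\{x^c\}$.

We have $LB_c\le v^*\le UB_c$, so the last iterate is $\epsilon$-optimal. We use an absolute gap in place of the original relative gap. Sinha et al. implement step 1 through KKT conditions and a BigM, and we assume that this step is solved exactly. A *run* is an execution with any choice among tied minimizers.

### 2.1. The Initial Set

We allow any finite $S_1$ whose convex hull $D$ is $n$-dimensional and contains $X$. This covers both choices of Sinha et al.: the corners of the box, and the vertices of an enclosing simplex. The polytope $D$ counts as one of its own faces. We use three elementary facts.

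**(F1)** On $D$, the function $\hat\phi_c$ is the minimum of finitely many affine functions, which we call its *pieces*. We have $\phi^{\min}\le\hat\phi_c\le\hat\phi_{c+1}\le\phi$, and $e_c=0$ on $S_c$.

**(F2)** On a face $H$ of $D$, the function $\hat\phi_c$ depends only on $S_c\cap H$. Indeed, a convex combination that lies in $H$ uses only points of $H$.

**(F3)** Let $H$ be a nonempty face of a polytope $G$. A *slack* of $H$ is an affine function $s$ that is nonnegative on $G$ and vanishes there exactly on $H$. On $G$, each of $s$ and $\operatorname{dist}(\cdot,H)$ is at most a constant times the other. One direction is Lipschitz continuity. For the other, the convex function $\operatorname{dist}(\cdot,H)-Cs$ is nonpositive at all vertices of $G$ when $C$ is large.

### 2.2. Properties of the Approximation

We first locate the points at which the error can persist. The result does not depend on how the points $x^c\in D$ are chosen.

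**Theorem 1.** *Suppose that a subsequence of $(x^c)$ lies in a face $G$ of $D$, converges to $y$, and satisfies $e_c(x^c)>\epsilon$. Then $y\notin S_1$, and $y$ lies on the relative boundary of $G$.*

*Proof.* Since $e_1\ge e_c$, continuity gives $e_1(y)\ge\epsilon$. Hence $y\notin S_1$.

Suppose that $y$ is in the relative interior of $G$, and fix $\lambda\in(0,1)$. For large indices $i<c$ of the subsequence, the point $w=x^i+(x^c-x^i)/(1-\lambda)$ belongs to $G$. Since $x^c=\lambda x^i+(1-\lambda)w$ and $x^i\in S_c$,

$$\hat\phi_c(x^c)\ge\lambda\phi(x^i)+(1-\lambda)\phi^{\min}.$$

In the limit, $\epsilon\le(1-\lambda)(\phi(y)-\phi^{\min})$. This is false for $\lambda$ close to 1. ∎

The next result supplies the concave function for both necessity proofs.

**Theorem 2.** *Let $y\in D\setminus S_1$ and $w\in D\setminus\{y\}$. There is a strictly concave Lipschitz function $\phi$ on $D$ with $e_1(w)<e_1(y)$.*

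*Proof.* Let $\phi_0(x)=-\|x\|^2$, and let $\psi$ be its inner-approximation from the sample $S_1\cup\{y\}$. For $0<\rho<1$, the function $\phi=(1-\rho)\psi+\rho\phi_0$ is strictly concave and Lipschitz. It agrees with $\phi_0$ on $S_1\cup\{y\}$. Therefore $\hat\phi_1$ and $e_1(y)$ do not depend on $\rho$, and $e_1(y)>0$ by strict concavity.

Take optimal weights $\mu$ in (2) for $\psi(w)$. As $w\ne y$, we have $\mu_y<1$. By concavity of $\hat\phi_1$,

$$\psi(w)=\mu_ye_1(y)+\sum_{z\in S_1\cup\{y\}}\mu_z\hat\phi_1(z)\le\mu_ye_1(y)+\hat\phi_1(w).$$

Thus $\psi(w)-\hat\phi_1(w)<e_1(y)$, and the claim holds for small $\rho$. ∎

## 3. Concavity in the Objective Function

Let $y$ belong to the slice $Y$. We call $y$ a *lifting point* if the following holds for every face $H$ of $D$ containing $y$ and every $a\in\mathbb R^n$. If

$$a\cdot(x-y)\ge0\quad\text{for all }x\in Y\cap H, \tag{3}$$

then there is a finite $M\ge 0$ such that

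$$a\cdot(x-y)+M\operatorname{dist}(x,H)\ge0\quad\text{for all }x\in Y. \tag{4}$$

When $D$ is a box, (3) is an inequality that is valid after some variables are fixed at their bounds. Condition (4) asks that it can be extended to the whole slice with a finite BigM. In convex analysis this is known as the strong conical hull intersection property of the pair $\{Y,H\}$ at $y$ (Deutsch et al. 1997).

### 3.1. Convergence Results

**Theorem 3.** *For given $X$ and $S_1$, the following statements are equivalent.*

*(a) Every run of Algorithm 1 terminates, for all $f$, $\phi$ and $\epsilon>0$.*

*(b) Every point of $X\setminus S_1$ is a lifting point.*

*If (b) fails, there are a convex Lipschitz $f$, a strictly concave Lipschitz $\phi$ and an $\epsilon>0$ such that every iterate of every run satisfies $UB_c>v^*+\epsilon$.*

*Proof.* **Sufficiency.** Assume (b), and suppose that a run has $e_c(x^c)>\epsilon$ for all $c$. We find a face that is no longer sampled, and show that the approximation becomes so steep next to it that it must be sampled again.

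Let $G$ be a face of least dimension that contains $x^c$ for infinitely many $c$. There is an index $c_0$ such that no $x^c$ with $c\ge c_0$ lies on the relative boundary of $G$. Put $\psi=\hat\phi_{c_0}$. By (F2),

$$\hat\phi_c=\psi\ \text{ on the relative boundary of }G,\qquad c\ge c_0. \tag{5}$$

Choose a subsequence, with indices at least $c_0$, that lies in $G$ and in one slice $Y$ and converges to a point $y\in Y$. By Theorem 1, $y$ lies on the relative boundary of $G$ and $y\notin S_1$. Since $e_{c_0}\ge e_c$, we also have $\phi(y)-\psi(y)\ge\epsilon$.

Each term $x^i$ of the subsequence is in the relative interior of $G$. The radial projection from $x^i$ onto the relative boundary is therefore continuous at $y$, and it fixes $y$. Hence we can choose a later term $x^c$, with $c=c(i)$, whose projection $w^i$ satisfies $\|w^i-y\|\le1/i$. Write

$$x^c=\lambda_ix^i+(1-\lambda_i)w^i,\qquad0<\lambda_i<1.$$

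Restrict $i$ to an infinite set on which all $w^i$ lie in one facet $H$ of $G$, and $\psi(w^i)=\ell(w^i)$ for one piece $\ell$ of $\psi$. Then $y\in H$ and $\ell(y)=\psi(y)$. It follows that $\phi(x^i)-\ell(x^i)\ge\epsilon/2$ for large $i$. By concavity,

$$\hat\phi_c(x^c)\ge\lambda_i\phi(x^i)+(1-\lambda_i)\ell(w^i)\ge\ell(x^c)+\lambda_i\epsilon/2.$$

On $H$ we have $\hat\phi_c=\psi\le\ell$, by (5). With $F=f+\ell$, the optimality of $x^c$ gives

$$F(x^c)+\lambda_i\epsilon/2\le F(x)\qquad\text{for all }x\in Y\cap H. \tag{6}$$

Letting $i\to\infty$, we see that $y$ minimizes the finite convex function $F$ over the convex set $Y\cap H$. Some subgradient $a$ of $F$ at $y$ therefore satisfies (3) (Rockafellar 1970, Theorem 27.4).

Let $s$ be a slack of $H$ in $G$, so that $s(x^c)=\lambda_is(x^i)$. By (b) and (F3), there is an $M'$, independent of $i$, with

$$F(x^c)-F(y)\ge a\cdot(x^c-y)\ge-M's(x^c)=-M'\lambda_is(x^i).$$

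Combine this with (6) at $x=y$ and divide by $\lambda_i$. We obtain $\epsilon/2\le M's(x^i)$, which is impossible because $s(x^i)\to s(y)=0$.

**Necessity.** Suppose that $y\in Y\setminus S_1$, a face $H\ni y$ and a vector $a$ satisfy (3), but that (4) fails for every $M$. Then $Y$ contains a point $w\ne y$. Take $\phi$ from Theorem 2 and put $\Delta=e_1(y)-e_1(w)>0$.

We may scale $a$ by any positive factor. Make it so short that the closed ball $B$ of radius $\|a\|$ about $y$ meets no other slice, and $e_1\ge e_1(y)-\Delta/4$ on $B\cap D$. Define

$$q(x)=a\cdot(x-y)+\|x-y\|^2,\qquad f=\theta q-\hat\phi_1,$$

where $\theta>0$ is so small that $\theta|q|\le\Delta/4$ on $D$. The function $f$ is convex and Lipschitz. A point of $X$ with $q<0$ lies in $B$, hence in $Y$, and by (3) it lies outside $H$.

We show by induction that $q(x^c)<0$ for all $c$. Suppose that this holds for the earlier iterates. None of them lies in $H$, so $\hat\phi_c-\hat\phi_1$ vanishes on $H$ by (F2). By (F1), there is an $M_c$ with

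$$0\le\hat\phi_c-\hat\phi_1\le M_c\operatorname{dist}(\cdot,H)\quad\text{on }D.$$

Since (4) fails, some $x\in Y$ satisfies $\theta a\cdot(x-y)+M_c\operatorname{dist}(x,H)<0$. At the feasible point $y+t(x-y)$, the value of $f+\hat\phi_c=\theta q+\hat\phi_c-\hat\phi_1$ is at most

$$t\big[\theta a\cdot(x-y)+M_c\operatorname{dist}(x,H)\big]+\theta t^2\|x-y\|^2.$$

This is negative for small $t>0$. Hence $\theta q(x^c)\le LB_c<0$, which completes the induction.

All iterates thus lie in $B$. As $f+\phi=\theta q+e_1$, we get $UB_c\ge e_1(y)-\Delta/2=e_1(w)+\Delta/2$. The feasible point $w$ gives $v^*\le e_1(w)+\Delta/4$. For $\epsilon<\Delta/4$, we conclude that $UB_c>v^*+\epsilon\ge LB_c+\epsilon$ for all $c$. ∎

The failing instance satisfies all the assumptions of Sinha et al. Keeping the best upper bound found so far does not help, because no iterate is $\epsilon$-optimal.

### 3.2. Checking the Condition

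Two common classes of regions can be settled directly.

**Theorem 4.** *(i) Suppose that each slice $Y$ is given by finitely many linear constraints and finitely many constraints $g_i\le0$, with $g_i$ finite and convex on $\mathbb R^n$. Suppose that every proper face of $D$ meeting $Y$ contains a point of $Y$ at which all $g_i$ are negative. Then Algorithm 1 always terminates. In particular, it always terminates under mixed integer linear constraints.*

*(ii) Let $n\ge2$, and let $S_1$ be the vertex set of $D$. Let $X$ be a convex body with a unique supporting hyperplane at each boundary point. Then Algorithm 1 always terminates if and only if $X$ lies in the interior of $D$.*

*Proof.* For $H=D$, condition (4) holds with $M=0$. Only proper faces need to be checked.

(i) Let $a$ satisfy (3), and let $s$ be a slack of $H$ in $D$. The convex program $\min\{a\cdot(x-y):x\in Y,\ s(x)\le0\}$ has value 0. It has a feasible point at which all its nonlinear constraints are strict, so it has Lagrange multipliers (Rockafellar 1970, Theorem 28.2). If $\nu\ge0$ is the multiplier of $s\le0$, then $a\cdot(x-y)+\nu s(x)\ge0$ on $Y$. Now (F3) gives (4).

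(ii) If $X$ lies in the interior of $D$, it meets no proper face. Otherwise it meets a facet $H$, with slack $s$. Choose $a\ne0$ parallel to $H$, and let $y$ minimize $a\cdot x$ over $X\cap H$. The point $y$ is not a vertex of $D$, since two facets would then support $X$ at $y$. If (4) held, then by (F3) some vector $a+\nu\nabla s$ would be an inner normal of $X$ at $y$. It is not parallel to the inner normal $\nabla s$, a contradiction. ∎

By part (ii), the tightest bounding box of an ellipsoid is an unsafe initial polytope, whereas every box containing the ellipsoid in its interior is safe.

Kleinert et al. (2020) showed that it is hard to verify a BigM in bilevel programming. For the IA algorithm, it is hard to verify convergence even when step 1 is exact.

**Theorem 5.** *Deciding statement (a) of Theorem 3 is coNP-hard, even if $S_1=\{0,1\}^n$ and $X$ is defined in $[0,1]^n$ by one convex quadratic constraint.*

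*Proof.* Take an instance of the NP-complete subset sum problem (Karp 1972), with positive integers $p_1,\dots,p_n$ and an integer target $0<b<\sum_kp_k$. Let

$$X=\Big\{x\in[0,1]^n:\ \sum_kp_k(2x_k-1)^2\le b\Big\}.$$

Consider a face that fixes the coordinates in a set $I$. On this face the left side has minimum $\sum_{k\in I}p_k$, attained only at the centre. If no subset has sum $b$, Theorem 4(i) applies and (a) holds.

Suppose that $I$ has sum $b$, and choose $j\in I$ and $k\notin I$. The face $H=\{x\in D:x_i=0\text{ for }i\in I\}$ meets $X$ only at its centre $y$, and $y\notin S_1$. Thus every $a$ satisfies (3).

Starting from $y$, increase coordinate $k$ by $t$ and coordinate $j$ by $2p_kt^2$. The left side changes by $4p_k(1-2p_j)t^2+O(t^4)$, so the new point is feasible for small $t>0$. Let $a$ be the negative of the $k$-th unit vector. Then (4) would require $-t+2Mp_kt^2\ge0$ for all small $t>0$. Hence $y$ is not a lifting point, and (a) fails. ∎

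## 4. Concavity in the Constraints

We now consider

$$\min\{f(x):\ h(x)+\phi(x)\le0,\ x\in X\}, \tag{7}$$

where $h$ is convex and Lipschitz on $D$. Following Appendix B of Sinha et al., the iterate $x^c$ minimizes $f$ over $X$ subject to $h+\hat\phi_c\le0$. The algorithm stops if this relaxation is infeasible or if $h(x^c)+\phi(x^c)\le\epsilon$. Otherwise $x^c$ is added to the sample, and in that case $e_c(x^c)>\epsilon$.

### 4.1. Convergence Results

In the objective, a steep approximation acts as a penalty that can push the iterate onto a face. In a constraint, it only confines the iterate to a thin layer along the face. The condition for convergence is therefore more restrictive.

**Theorem 6.** *For given $X$ and $S_1$, the following statements are equivalent.*

*(a) Every run for problem (7) terminates, for all $f$, $h$, $\phi$ and $\epsilon>0$.*

*(b) Whenever a slice $Y$ meets a face $H$ of $D$ at a point outside $S_1$, we have $Y\subseteq H$.*

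*If (b) fails, there is an instance on which no run terminates, with $\phi$ strictly concave and Lipschitz, and with $h+\phi<0$ at some point of $X$.*

*Proof.* Suppose that a run does not terminate. Choose a subsequence that lies in one slice $Y$ and converges to $y$. Let $G$ be the smallest face containing $Y$. By Theorem 1, $y\notin S_1$ and $y$ lies in a proper face of $G$. That face does not contain $Y$, so (b) fails.

Conversely, let $y\in(Y\cap H)\setminus S_1$ and $w\in Y\setminus H$. Take $\phi$ from Theorem 2, put $\Delta=e_1(y)-e_1(w)$, and let $s$ be a slack of $H$ in $D$. Define

$$h=-\hat\phi_1-e_1(w)-\Delta/2,\qquad f(x)=\|x-y\|^2-\theta s(x).$$

The function $h+\phi$ equals $-\Delta/2$ at $w$ and $\Delta/2$ at $y$. If $f(x)<0$, then $x\notin H$ and $\|x-y\|<\theta\|\nabla s\|$. Fix $\theta>0$ so small that $h+\phi>\Delta/4$ at all such points of $D$.

Suppose that all iterates before $x^c$ have $f<0$. None of them lies in $H$, so (F2) gives $h(y)+\hat\phi_c(y)=-e_1(w)-\Delta/2<0$. For small $t>0$, the point $y+t(w-y)$ is therefore feasible for the relaxation, and it has $f<0$. Hence $f(x^c)<0$. By induction, every iterate violates the constraint by more than $\Delta/4$, and we take $\epsilon=\Delta/4$. ∎

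For $n\ge2$, condition (b) fails for the region $X=D$, whatever the initial set.

For $n=1$, both boundary points of $D$ belong to $S_1$, and Theorem 1 excludes every failure. The same argument applies to a separable function approximated one variable at a time, since an iteration that does not stop has error above $\epsilon/n$ in some variable. The examples in the appendices of Sinha et al. use univariate approximations, so the difficulty does not appear in them.

### 4.2. Number of Iterations

Both convergence conditions hold when $X$ lies in the interior of $D$. We next bound the number of iterations in this case.

The proof smooths $\phi$ and $\hat\phi_c$ by the envelope of Moreau (1965). This is a functional form of the outer sphere construction of Dudley (1974) and Bronshtein and Ivanov (1975). Counting steps by volume increments goes back to Kamenev (1992). Integrating the difference of the two envelopes gives only the exponent $(n+2)/2$. We obtain the sharp exponent by integrating its square root.

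**Theorem 7.** *Let $X$ lie in a ball of radius $R$ and at distance at least $r>0$ from the boundary of $D$. Put $\Lambda=R(\phi^{\max}-\phi^{\min})/r$, and let $0<\epsilon\le\Lambda$. For any sequence $x^c\in X$ with $S_{c+1}=S_c\cup\{x^c\}$, the number of indices with $e_c(x^c)>\epsilon$ is at most*

$$1+22\,(18\Lambda/\epsilon)^{(n+1)/2}.$$

*In particular, every run for problem (7) terminates in $O(\epsilon^{-(n+1)/2})$ iterations.*

*Proof.* Let $\xi^c$ be a supergradient of $\phi$ at $x^c$. Let $\beta^c$ be the gradient of a piece of $\hat\phi_c$ that is active at $x^c$. Both corresponding affine functions are at most $\phi^{\max}$ at $x^c$, and at least $\phi^{\min}$ on the ball of radius $r$ about $x^c$. Hence

$$\|\xi^c\|,\ \|\beta^c\|\le(\phi^{\max}-\phi^{\min})/r. \tag{8}$$

Translate the variables and divide them by $R$, and divide $\phi$ and $\epsilon$ by $\Lambda$. We may then assume that $x^c$, $\xi^c$ and $\beta^c$ have norm at most 1, and that $\epsilon\le1$. Put $\rho=\sqrt{\epsilon/2}$, and define

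$$U(p)=\max_{z\in D}\{\phi(z)-\tfrac12\|z-p\|^2\},\qquad U_c(p)=\max_{z\in S_c}\{\phi(z)-\tfrac12\|z-p\|^2\}.$$

The function $W_c=U-U_c$ is nonnegative and nonincreasing in $c$. Our potential is

$$\Psi_c=\int_{\|p\|\le3}\sqrt{W_c(p)}\,dp.$$

*Step 1: bounds on the envelopes.* Fix $c$. Write $p=x^c-b$ and $m=\phi(x^c)-\frac12\|b\|^2$. For every vector $g$,

$$\max_{z\in\mathbb R^n}\{\phi(x^c)+g\cdot(z-x^c)-\tfrac12\|z-p\|^2\}=m+\tfrac12\|b-g\|^2. \tag{9}$$

Since $x^c\in S_{c+1}$, we have $U_{c+1}(p)\ge m$. Using (9) with $g=\xi^c$ to bound $U(p)$, we obtain

$$W_{c+1}(p)\le\tfrac12\|b-\xi^c\|^2. \tag{10}$$

In particular, $W_2(p)\le25/2$ for $\|p\|\le3$. Thus $\Psi_2\le4\cdot3^nV_n$, where $V_n$ is the volume of the unit ball in $\mathbb R^n$ and $V_0=1$.

Now suppose that $e_c(x^c)>\epsilon$. Every $z\in S_c$ satisfies both

$$\phi(z)\le\phi(x^c)+\xi^c\cdot(z-x^c)\quad\text{and}\quad\phi(z)\le\phi(x^c)-\epsilon+\beta^c\cdot(z-x^c).$$

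Combine these with weights $1-t$ and $t$, and apply (9) with $g_t=(1-t)\xi^c+t\beta^c$. This gives $U_c(p)\le m+\frac12\|b-g_t\|^2-t\epsilon$. Therefore

$$W_c(p)-W_{c+1}(p)\ge t\epsilon-\tfrac12\|b-g_t\|^2,\qquad0\le t\le1. \tag{11}$$

*Step 2: the decrease of the potential.* Let $\sigma=\|\beta^c-\xi^c\|$. Let $T$ be the set of vectors $b$ within distance $\rho$ of the segment $\{g_t:\frac12\le t\le1\}$. The segment has length $\sigma/2$, and $V_n\le2V_{n-1}$. Hence

$$\operatorname{vol}T=V_{n-1}\rho^{n-1}\sigma/2+V_n\rho^n\ge V_n\rho^{n-1}(\sigma+\rho)/4.$$

For $b\in T$, the point $p=x^c-b$ has norm at most 3. At this point, (11) gives $W_c-W_{c+1}\ge\rho^2/2$, and (10) gives $W_{c+1}\le(\sigma+\rho)^2/2$. It follows that

$$\sqrt{W_c}-\sqrt{W_{c+1}}\ \ge\ \sqrt{W_{c+1}+\rho^2/2}-\sqrt{W_{c+1}}\ \ge\ \frac{\rho^2/2}{2\sqrt{W_{c+1}+\rho^2/2}}\ \ge\ \frac{\rho^2}{4(\sigma+\rho)}.$$

On integrating over $T$, the factor $\sigma+\rho$ cancels, and

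$$\Psi_c-\Psi_{c+1}\ge V_n\rho^{n+1}/16.$$

The number of indices $c\ge2$ with $e_c(x^c)>\epsilon$ is thus at most $64\cdot3^n\rho^{-(n+1)}=\frac{64}{3}(18/\epsilon)^{(n+1)/2}$. Undoing the scaling completes the proof. ∎

The proof does not use the optimality of $x^c$. With several concave constraints, the bounds for the individual constraints can therefore be added.

Inequality (8) also gives a BigM in this setting. The dual slacks of (2) are $\ell(z)-\phi(z)$, where $\ell$ is an active piece. At points of $X$ they are at most $(\phi^{\max}-\phi^{\min})(1+\operatorname{diam}D/r)$.

The exponent in Theorem 7 cannot be improved on any full-dimensional region.

**Theorem 8.** *Let $X$ have nonempty interior. There is a $\kappa>0$ such that, for every small $\epsilon>0$, some feasible instance of (7) forces every run to take at least $\kappa\epsilon^{-(n+1)/2}$ iterations. In this instance $h=0$, the objective is a fixed convex quadratic, and $\phi$ is strictly concave with a Lipschitz constant bounded independently of $\epsilon$.*

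*Proof.* After a translation and a scaling, the ball $\|x\|\le5$ lies in $X\setminus S_1$. For $\epsilon\le1/8$, let

$$f(x)=\|x\|^2,\qquad\phi(x)=2\epsilon-\frac{\epsilon}{16}\|x\|^2-\max\{0,\|x\|-4\}.$$

Points of norm 5 are feasible. Points of norm at most 3 have $\phi>\epsilon$.

Fix $t\in[1,2]$ and a unit vector $u$, and put $\ell(x)=2\epsilon-(u\cdot x-t)/4$. Then $\ell\ge\phi$ on the half-space $u\cdot x\le t$. We also have $\ell\ge\phi$ on $S_1$, because $(\|z\|-1)/4\le\|z\|-4$ for $\|z\|\ge5$.

Suppose that all iterates before $x^c$ satisfy $u\cdot x\le t$. Then $\hat\phi_c\le\ell$, so the point $(t+8\epsilon)u$ is feasible for the relaxation. It follows that $\|x^c\|\le t+8\epsilon\le3$, and the algorithm does not stop at iteration $c$.

A terminating run therefore has a first iterate $x$ with $u\cdot x>t$. This iterate satisfies

$$t<\|x\|\le t+8\epsilon,\qquad\Big\|\frac{x}{\|x\|}-u\Big\|^2<2-\frac{2t}{t+8\epsilon}\le16\epsilon. \tag{12}$$

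Let $t$ range over a grid of step $8\epsilon$ in $[1,2]$. Let $u$ range over a maximal set of unit vectors with pairwise distances at least $8\sqrt\epsilon$. By (12), different pairs $(t,u)$ give different iterates. There are at least $1/(8\epsilon)$ values of $t$. The balls of radius $8\sqrt\epsilon$ about the vectors $u$ cover the unit sphere, so their number is at least a constant times $\epsilon^{-(n-1)/2}$. ∎

By the approximation theorem of Bronshtein and Ivanov (1975), $O(\epsilon^{-n/2})$ well-chosen samples suffice to approximate $\phi$ within $\epsilon$ on a region inside $D$. For concave constraints, sampling at the solution of the relaxation thus costs an extra factor of order $\epsilon^{-1/2}$ in the worst case, in every dimension.

## 5. Conclusions

In this paper, we characterized the feasible regions on which the IA algorithm is exact. The answer depends only on how the region meets the faces of the initial polytope. A concave objective requires a lifting property, which linear constraints always have and smooth tangencies never have. A concave constraint requires each slice to stay off the faces that do not contain it, except at initial sample points.

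Choosing an initial polytope that contains the region in its interior satisfies both conditions, provided that $\phi$ is concave and continuous on that polytope. The worst-case number of iterations for a concave constraint is then $\Theta(\epsilon^{-(n+1)/2})$. These are worst-case results for exactly solved relaxations, and we have not studied how often the failures occur in computation.

## Appendix A. Illustrative Example of Failure with a Concave Objective

The failure in Theorem 3 already occurs with linear $f$ and quadratic $\phi$. Let $S_1$ be the four corners of $D=[-\frac12,\frac12]\times[0,1]$, and let

$$\phi(x)=\tfrac14-x_1^2+x_2-x_2^2,\qquad f(x)=\frac{4x_2-x_1}{32},\qquad X=\{x:\ x_1^2\le x_2\le\tfrac14\}.$$

The function $\phi$ vanishes on $S_1$, and $X$ is tangent to the bottom edge at the origin. We claim that the only run is $x^c=(t_c,t_c^2)$, where

$$B_1=0,\qquad t_c=\frac1{8+64B_c},\qquad B_{c+1}=\frac{\phi(x^c)}{t_c^2}=\frac1{4t_c^2}-t_c^2.$$

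The recursion gives $t_1=1/8$, $t_2=1/1031$ and $t_{c+1}\le t_c^2/16$. The numbers $B_c$ increase to infinity.

The unique minimizer of $f+B_cx_2$ over $X$ is $(t_c,t_c^2)$, with value $-t_c/64$. This proves the claim for $c=1$, and it shows that $f\ge-1/512$ on $X$.

For $c\ge2$, we have $B_cx_2\ge\phi$ on $S_c$. Hence $0\le\hat\phi_c\le B_cx_2$ and $LB_c\le-t_c/64<0$. Any minimizer of the relaxation thus has $f<0$, which forces $0<x_1<1/4$ and $x_2<1/16$. At such points, comparison with the pyramid with base $D$ and apex $(x^{c-1},\phi(x^{c-1}))$ gives

$$\hat\phi_c(x)\ge\min\{B_cx_2,\ \phi(x^{c-1})/2\}\ge\min\{B_cx_2,\ 1/9\}.$$

A minimizer has $\hat\phi_c<1/512$, so $\hat\phi_c=B_cx_2$ in its neighbourhood. It therefore minimizes $f+B_cx_2$, which proves the claim.

At every iteration we have $LB_c<0$ and $UB_c>0.247$. The feasible point $(\frac12,\frac14)$ has value $13/64<0.204$.

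The example also shows that Theorems 2 and 3 of Sinha et al. do not hold for $n=2$. The function $\phi$ has Lipschitz constant $\sqrt2$, and their formula gives the BigM value $2.5$. However, $\hat\phi_c$ has slope $B_c$ near $x^c$, and the unique dual solution of (2) at $x^c$ has slack $B_c$ at the upper corners. Already $B_2=16-1/64$.

Finally, replacing $X$ by the convex hull of $x^1,\dots,x^N$ leaves the first $N$ iterations unchanged. Termination under linear constraints is therefore not uniform over polygons, even for fixed $f$, $\phi$ and $\epsilon$.

## Appendix B. Illustrative Example of Failure with a Concave Constraint

Keep $D$, $S_1$ and $\phi$ from Appendix A, let $X=D$, and consider

$$\min\ x_1^2+(x_2-\tfrac18)^2\quad\text{subject to}\quad\phi(x)\le\tfrac18.$$

The corners of $D$ satisfy the constraint strictly.

As long as no iterate lies on the bottom edge, (F2) gives $\hat\phi_c(0,0)=0$. The points $(0,t)$ with small $t>0$ are then feasible for the relaxation. Hence $x^c$ lies in the open disc of radius $1/8$ about $(0,\frac18)$. This disc misses the bottom edge, so by induction it contains every iterate.

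On the disc we have $\phi>15/64$. Every iterate therefore violates the constraint by more than $7/64$.
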